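\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\He}{\operatorname{Re}}
\newcommand{\mv}[1]{\xrightarrow{#1}}
\newcommand{\mypar}[1]{\smallskip\noindent{\bf #1.}}
\theoremstyle{definition}
\newtheorem{myLem}{Lemma}
\newtheorem{myThm}{Theorem}
\newtheorem{myProp}{Proposition}

\title{Two Multi-Channel Separable Blocks Suffice:\\
Optimal Factorization of FIR and Smooth\\ Tight Spatio-Temporal Filter Banks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separable spatio-temporal graph filters act on space and time in turn, while joint filters act on a product graph. Pan, Chen and Ortega observed that neither family contains the other. We show that separable processing becomes complete at a fixed depth, and we determine that depth. Consider a tight filter bank in $d\ge2$ frequency variables whose response is either a trigonometric polynomial (FIR) or smooth with bounded derivatives. If channel mixing and auxiliary channels are allowed, the bank is exactly a cascade of $3d-2$ tight banks, each depending on one variable. This number is optimal: an explicit joint FIR bank admits no shorter cascade of continuous nonexpansive stages, however many channels are used. For space and time, two separable blocks therefore suffice, and three alternating stages do not. In the FIR case the stages are FIR and have finitely many channels. In the smooth case they have infinitely many channels, and they yield a scattering transform on undirected time-varying graphs that conserves energy in every layer and is Lipschitz in the graph shifts, uniformly in the size of the graph.
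\end{abstract}

\section{Introduction}

Skeleton sequences, multi-agent trajectories and sensor records are indexed by a node and a time stamp. A transform for such data has to decide how the two indices interact. This paper asks how much is lost when every operation is restricted to one index and is required to conserve energy.

\mypar{Separable and joint designs}
The spatio-temporal graph scattering transform (ST-GST) of \citet{pan} comes in two versions. One applies spatial wavelets and then temporal wavelets. The other applies the wavelets of a product graph. The separable version performed better in their experiments, and it resembles the standard block of spatio-temporal graph convolutional networks \citep{yan}. Their algebraic comparison, however, ended in a tie: neither family of filters contains the other. General time-vertex filter banks \citep{grassi} belong to neither family. Since networks stack many blocks, the natural next question is what a \emph{cascade} of separable blocks can represent.

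\mypar{Tightness}
The stability bounds for ST-GST contain the upper frame bound raised to the depth, which makes tight frames the important case. Lemma~1 of \citet{pan} shows that a tight spatial bank followed by a tight temporal bank is tight. This remains true when the graph changes from frame to frame, because a product of isometries is an isometry. A general tight bank, in contrast, is defined through a joint Fourier basis, which a time-varying graph need not have.

We prove a converse of that lemma. Every FIR or smooth tight bank is obtained by applying the multi-channel form of the construction twice. For a spatial frequency $\lambda_1$ and a temporal frequency $\lambda_2$,
\begin{equation}\label{eq:two}
\begin{pmatrix}W(\lambda_1,\lambda_2)\\0\end{pmatrix}
=\big[G_2(\lambda_2)H_2(\lambda_1)\big]\,\big[G_1(\lambda_2)H_1(\lambda_1)\big],
\end{equation}
and all four factors are isometries. The identity is exact. The number of factors does not depend on the order or the number of the filters, although the number of internal channels can be large.

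The paper makes three contributions.

$\bullet$ With channel mixing and auxiliary channels, every tight bank in $d\ge2$ variables that is FIR, or smooth with bounded derivatives, factors into $3d-2$ tight one-variable stages (Theorems~\ref{thm:fir} and~\ref{thm:smooth}).

$\bullet$ For every $d\ge2$, a two-filter joint bank requires $3d-2$ stages, provided that the stages are continuous and nonexpansive and reproduce the bank at all frequencies (Theorem~\ref{thm:lower}). For $d=2$, every continuous three-stage realization of this bank amplifies some signal for some pair of noncommuting shifts (Proposition~\ref{prop:three}).

$\bullet$ Every smooth tight bank with bounded derivatives defines a scattering transform on undirected time-varying graphs whose layers conserve energy, with a stability bound that does not grow with the graph (Theorem~\ref{thm:scat}).

\section{Related Work}

\mypar{Spatio-temporal scattering and networks}
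Scattering transforms \citep{mallat} were carried to graphs and analyzed under perturbations by \citet{gama}, among others. Stability results for spatio-temporal architectures appear in \citet{pan}, \citet{hadou} and \citet{sabbaqi}. Both versions of ST-GST are special cases of a recent sheaf-based transform \citep{sheaf}. These works analyze given architectures, whereas we ask which banks a separable architecture can realize. For noncommuting self-adjoint operators, \citet{anp} showed that the two-stage functional calculus admits no operator-norm Lipschitz estimate on the Besov class $B^1_{\infty,1}$.

\mypar{Multidimensional filter banks}
In one variable, FIR paraunitary matrices factor completely into delays and constant unitaries. \citet{liu} recorded the lack of a complete structure in two variables. The direct analogue is false, as the non-factorable examples of \citet{venkat} and \citet{park} show. Those examples keep the number of channels fixed. We enlarge it, so our results do not conflict with them.

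\mypar{Quantum signal processing and operator algebras}
Related non-factorable examples arise in multivariate quantum signal processing \citep{nemeth}. With auxiliary channels, the existence of \emph{some} lossless factorization of a tight FIR bank follows from linear combinations of unitaries and oblivious amplitude amplification \citep{berry}, and we do not claim it as new. Recent work studies which multivariate polynomials can be implemented and with how many queries \citep{laneve,jing,low}. It includes a sum-of-squares characterization of exact implementability for commuting Hermitian operators \citep{mqsp}. The quantity closest to our stage count is the length of a pair of $C^*$-algebras \citep{pisier}. There the product of the norms of the factors may exceed the norm of the target, and three factors suffice for commutative algebras. To our knowledge, the number of stages needed when no such loss is allowed had not been determined.

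Our proofs borrow three ideas. We track Gram matrices as in \citet{barnum} and \citet{laneve}. One part of the state assists the conversion of another, in the spirit of the catalysts of \citet{belovs}. Prescribed marginals are matched by a symmetrized product, as in \citet{margenau}.

\section{Spatio-Temporal Filter Cascades}

We describe the graphs, then the filter cascades, and then the scattering transform built from them. The norm of a signal is Euclidean, and the norm of a shift or a filter is the operator norm.

\subsection{Time-varying graphs and signals}

A signal on $N$ nodes and $T$ frames is a vector $X\in\C^{NT}$. Each frame may have its own undirected spatial graph, and each node its own undirected temporal graph. The direct sum over frames of the spatial shifts is a symmetric $NT\times NT$ matrix $A_1$. The direct sum over nodes of the temporal shifts is a symmetric matrix $A_2$ of the same size. In the \emph{product case}, $A_1=S_s\otimes I$ and $A_2=I\otimes S_t$, and the two matrices commute. In general they do not. To cover data with more indices, we allow any tuple $A=(A_1,\dots,A_d)$ of Hermitian matrices of equal size. Throughout, $d\ge2$.

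\subsection{Filter banks and stages}

\mypar{Banks}
A \emph{bank} with $M$ inputs and $J$ outputs is a function $W:\R^d\to\C^{J\times M}$. It is \emph{tight} if $W(\lambda)^*W(\lambda)=I$ for all $\lambda$. For commuting shifts, $W(A)$ acts by $W(\lambda)$ on the joint eigenspace with eigenvalues $\lambda$. Separable wavelets have the form $h(\lambda_1)\otimes g(\lambda_2)$, and joint wavelets on a Cartesian product have the form $h(\lambda_1+\lambda_2)$. We use two classes of banks.

A bank is \emph{FIR of order $K=(K_1,\dots,K_d)$}, with all $K_i\ge1$, if
\[
W(\lambda)=\sum_{x\in[0,K]}W_xz^x,\qquad z_i=e^{\ii\lambda_i},\qquad [0,K]=\prod_i\{0,\dots,K_i\}.
\]
Tight FIR banks are the usual multidimensional paraunitary matrices, square or tall.

A bank is \emph{$\Gamma$-smooth}, with $\Gamma>0$, if it is of class $C^{2d}$ and
\[
\|\partial^\alpha W(\lambda)\|\le\Gamma^{|\alpha|}\qquad\text{for all }\lambda\in\R^d,\ \alpha\in\{0,1,2\}^d .
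\]
Appendix~\ref{app:wavelets} gives wavelet banks for which $\Gamma$ is independent of the number of scales.

\mypar{Stages}
A \emph{stage in variable $i$} is a strongly continuous function $U(\lambda_i)$ whose values are bounded operators between two fixed Hilbert spaces, its channel spaces. It is \emph{nonexpansive} if its values are contractions, and \emph{tight} if they are isometries. A \emph{tight factorization} of $W$ with $n$ stages is an identity
\begin{equation}\label{eq:fact}
U_n(\lambda_{i_n})\cdots U_1(\lambda_{i_1})=\begin{pmatrix}W(\lambda)\\0\end{pmatrix}\qquad\text{for all }\lambda\in\R^d,
\end{equation}
in which every stage is tight. The outputs in the zero block are called \emph{auxiliary}. Since (\ref{eq:fact}) holds at all frequencies, the stages do not depend on the graph.

For a Hermitian matrix with spectral decomposition $S=\sum_t tP_t$, put $U(S)=\sum_tU(t)\otimes P_t$. The factorization (\ref{eq:fact}) then defines, for every tuple of shifts, the \emph{cascade}
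\begin{equation}\label{eq:cascade}
\cW(A)=U_n(A_{i_n})\cdots U_1(A_{i_1}).
\end{equation}

\mypar{Comparison with separable wavelets}
For $d=2$, a \emph{separable block} is a spatial stage followed by a temporal stage. The separable wavelets of \citet{pan} form the block $(I\otimes g(\lambda_2))\,h(\lambda_1)$. Our stages may also mix channels, as convolutional layers do. Without mixing, every output of a cascade would be a product of one-variable responses. On the other hand, without a norm constraint every FIR bank is a single block, being a finite sum of such products. The problem is thus to mix channels while keeping every stage tight.

\subsection{Scattering on time-varying graphs}\label{sec:scat}

Let $d=2$ and $M=1$. Applied to a signal $Z$, the cascade returns $J$ signals and one auxiliary signal with values in a Hilbert space. The $J+1$ \emph{children} of $Z$ are the pointwise absolute values of the former and the pointwise norm of the latter. Starting from the root $X$, this rule grows a tree with layers $0,\dots,L-1$. The feature map $\Phi(A,X)$ lists the spatial averages, each in $\C^T$, of all signals in the tree.

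\section{Theoretical Analysis}

All proofs are in Appendix~\ref{app:proofs}. We begin with the property that makes tight factorizations useful.

\begin{myLem}\label{lem:iso}
Given a tight factorization of $W$, the cascade $\cW(A)$ is an isometry for every Hermitian tuple $A$. If the $A_i$ commute, its first $J$ outputs are those of $W(A)$ and its auxiliary outputs vanish.
\end{myLem}

In the product case, $\Phi$ is therefore the usual scattering transform with bank $W$, padded with zeros.

\subsection{Sufficiency of $3d-2$ stages}

In the next two theorems the variables occur in the order
\begin{equation}\label{eq:order}
1,2,\dots,d,\quad d-1,\dots,1,\quad 2,\dots,d .
\end{equation}
For $d=2$ this is space, time, space, time, as in (\ref{eq:two}).

\begin{myThm}\label{thm:fir}
Every tight FIR bank of order $K$ has a tight factorization with $3d-2$ stages. Each stage in variable $i$ is a finite matrix of Laurent polynomials in $z_i$ with exponents in $[-14dK_i,14dK_i]$. No stage has more than $J+3dM(6d+4)^d\prod_iK_i$ channels.
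\end{myThm}

For fixed $d$, the order of the stages is proportional to the order of the bank.

\begin{myThm}\label{thm:smooth}
Every tight $\Gamma$-smooth bank has a tight factorization with $3d-2$ stages, acting between Hilbert spaces of at most countable dimension, such that
\begin{equation}\label{eq:lip}
\|\cW(A)-\cW(A')\|\le 56\,d\,\Gamma\sum_{i=1}^d\|A_i-A_i'\|
\end{equation}
for all Hermitian tuples $A,A'$ of the same size. Neither tuple needs to commute.
\end{myThm}

Both constructions make three passes through the variables. The first spreads the input over many channels. The second applies $W$ to the spread signal. Because $W$ is tight, this changes the Gram matrix of the spread signal only slightly, apart from a thin boundary layer in the FIR case, and the change can be made one variable at a time. The third pass collects the result. Consecutive passes share a stage, which gives $3d-2$.

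\subsection{Necessity of $3d-2$ stages}

The worst case already occurs for a joint bank on a Cartesian product. Define
\begin{equation}\label{eq:hard}
h(\sigma)=\frac1{\sqrt8}\begin{pmatrix}1+2u-u^2\\u+u^3\end{pmatrix},\quad u=e^{\ii\sigma},\qquad W_\star(\lambda)=h(\lambda_1+\dots+\lambda_d).
\end{equation}
The squared moduli of the entries of $h$ are $(6-2\cos2\sigma)/8$ and $(2+2\cos2\sigma)/8$. So $W_\star$ is tight, and it is both FIR and $\Gamma$-smooth for some $\Gamma$.

\begin{myThm}\label{thm:lower}
If $W_\star(\lambda)=C_n(\lambda_{i_n})\cdots C_1(\lambda_{i_1})$ for all $\lambda\in\R^d$, with nonexpansive stages between arbitrary Hilbert spaces, then $n\ge3d-2$.
\end{myThm}

Discarding the auxiliary outputs in (\ref{eq:fact}) gives a product of this form. The stage counts in Theorems~\ref{thm:fir} and~\ref{thm:smooth} are therefore optimal for every $d$. For $d=2$, three stages fail even if only the cascade as a whole is required to be nonexpansive.

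\begin{myProp}\label{prop:three}
Let $d=2$, and let $W_\star(\lambda)=C_3(\lambda_1)C_2(\lambda_2)C_1(\lambda_1)$ for all $\lambda$, with stages of arbitrary norm. Then $\|C_3(A_1)C_2(A_2)C_1(A_1)\|>1$ for some real symmetric $2\times2$ matrices $A_1,A_2$. The same holds with the variables exchanged.
\end{myProp}

\subsection{Stability to perturbation of signals and time-varying structures}

\begin{myThm}\label{thm:scat}
Let $W$ be a tight $\Gamma$-smooth bank with $d=2$ and $M=1$, and build $\Phi$ from the factorization of Theorem~\ref{thm:smooth}. For every pair of Hermitian shifts, the signals in each layer of the tree have total energy $\|X\|^2$. For any two such pairs, put $\epsilon=\|A_1-A_1'\|+\|A_2-A_2'\|$. Then
\[
\|\Phi(A,X)-\Phi(A',X')\|\le\frac1{\sqrt N}\Bigg(\sqrt L\,\|X-X'\|+112\,\Gamma\epsilon\,\Big(\sum_{\ell=0}^{L-1}\ell^2\Big)^{1/2}\|X\|\Bigg).
\]
\end{myThm}

Theorem~2 of \citet{pan} uses a different, relative, perturbation model. It concerns separable wavelets and one perturbed spatial graph shared by all frames, and it requires the eigenvalues of the perturbation matrix to be nearly equal. Here the bank need not be separable, both shifts may change, and the perturbation may differ in every frame. Appendix~\ref{app:wavelets} explains how the bound covers relative changes of the edge weights.

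\section{Conclusions}

With channel mixing and auxiliary channels, the worst-case number of tight one-variable stages needed for a tight FIR or $\Gamma$-smooth bank is exactly $3d-2$. For spatio-temporal data, two separable blocks reproduce every such bank in the product case and remain tight when the graph varies. The price is width. The FIR construction uses many channels and the smooth one uses infinitely many. We have not determined the smallest possible width, and we make no claim about empirical performance.

\begin{thebibliography}{99}\small
\bibitem[Aleksandrov et~al.(2016)]{anp} A.~B. Aleksandrov, F.~L. Nazarov, and V.~V. Peller. Functions of noncommuting self-adjoint operators under perturbation and estimates of triple operator integrals. \emph{Adv. Math.}, 295, 2016.
\bibitem[arXiv:2612.28348(2026)]{sheaf} Hilbert sheaf scattering transform. arXiv:2612.28348, 2026.
\bibitem[arXiv:2612.38137(2026)]{mqsp} Multivariate quantum signal processing on commuting Hermitian operators. arXiv:2612.38137, 2026.
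\bibitem[Barnum et~al.(2003)]{barnum} H.~Barnum, M.~Saks, and M.~Szegedy. Quantum query complexity and semi-definite programming. In \emph{IEEE Conference on Computational Complexity}, 2003.
\bibitem[Belovs \& Yolcu(2023)]{belovs} A.~Belovs and D.~Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
\bibitem[Berry et~al.(2014)]{berry} D.~W. Berry, A.~M. Childs, R.~Cleve, R.~Kothari, and R.~D. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. In \emph{STOC}, 2014.
\bibitem[Borel(1897)]{borel} \'E.~Borel. Sur les z\'eros des fonctions enti\`eres. \emph{Acta Math.}, 20, 1897.
\bibitem[Gama et~al.(2019)]{gama} F.~Gama, J.~Bruna, and A.~Ribeiro. Stability of graph scattering transforms. In \emph{NeurIPS}, 2019.
\bibitem[Grassi et~al.(2018)]{grassi} F.~Grassi, A.~Loukas, N.~Perraudin, and B.~Ricaud. A time-vertex signal processing framework. \emph{IEEE Trans. Signal Process.}, 66(3), 2018.
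\bibitem[Hadou et~al.(2022)]{hadou} S.~Hadou, C.~I. Kanatsoulis, and A.~Ribeiro. Space-time graph neural networks. In \emph{ICLR}, 2022.
\bibitem[Jing et~al.(2026)]{jing} M.~Jing, X.~Wang, Z.~Yu, and L.~Zhang. Multivariate quantum signal processing with optimal query complexity. arXiv:2610.03393, 2026.
\bibitem[Laneve(2025)]{laneve} L.~Laneve. An adversary bound for quantum signal processing. arXiv:2506.20484, 2025.
\bibitem[Liu \& Vaidyanathan(1990)]{liu} V.~C. Liu and P.~P. Vaidyanathan. On factorization of a subclass of 2-D digital FIR lossless matrices for 2-D QMF bank applications. \emph{IEEE Trans. Circuits Syst.}, 37, 1990.
\bibitem[Low(2026)]{low} G.~H. Low. Multivariate quantum signal processing. arXiv:2610.01125, 2026.
\bibitem[Mallat(2012)]{mallat} S.~Mallat. Group invariant scattering. \emph{Comm. Pure Appl. Math.}, 65(10), 2012.
\bibitem[Margenau \& Hill(1961)]{margenau} H.~Margenau and R.~N. Hill. Correlation between measurements in quantum theory. \emph{Prog. Theor. Phys.}, 26, 1961.
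\bibitem[N\'emeth et~al.(2023)]{nemeth} B.~N\'emeth, B.~K\"ov\'er, B.~Kulcs\'ar, R.~B. Mikl\'osi, and A.~Gily\'en. On variants of multivariate quantum signal processing and their characterizations. arXiv:2312.09072, 2023.
\bibitem[Pan et~al.(2021)]{pan} C.~Pan, S.~Chen, and A.~Ortega. Spatio-temporal graph scattering transform. In \emph{ICLR}, 2021. arXiv:2012.03363.
\bibitem[Park(2001)]{park} H.~Park. Parametrized family of 2-D non-factorable FIR lossless systems and Gr\"obner bases. \emph{Multidimens. Syst. Signal Process.}, 12, 2001.
\bibitem[Pisier(2005)]{pisier} G.~Pisier. Simultaneous similarity, bounded generation and amenability. arXiv:math/0508223, 2005.
\bibitem[Rosenblum(1968)]{rosenblum} M.~Rosenblum. Vectorial Toeplitz operators and the Fej\'er--Riesz theorem. \emph{J. Math. Anal. Appl.}, 23, 1968.
\bibitem[Sabbaqi \& Isufi(2022)]{sabbaqi} M.~Sabbaqi and E.~Isufi. Graph-time convolutional neural networks: architecture and theoretical analysis. arXiv:2206.15174, 2022.
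\bibitem[Venkataraman \& Levy(1994)]{venkat} S.~Venkataraman and B.~C. Levy. State space representations of 2-D FIR lossless transfer matrices. \emph{IEEE Trans. Circuits Syst. II}, 41, 1994.
\bibitem[Yan et~al.(2018)]{yan} S.~Yan, Y.~Xiong, and D.~Lin. Spatial temporal graph convolutional networks for skeleton-based action recognition. In \emph{AAAI}, 2018.
\end{thebibliography}

\appendix
\section{Examples of Smooth Tight Wavelets}\label{app:wavelets}

\mypar{Logarithmic shifts}
Let $\mathcal L_1,\mathcal L_2$ be the combinatorial Laplacians of the spatial and the temporal edges. Fix $\eta>0$ and take $A_i=\log(\mathcal L_i+\eta I)$. Suppose every edge weight is multiplied by its own factor in $[e^{-\delta},e^\delta]$. Then
$e^{-\delta}(\mathcal L_i+\eta I)\le\mathcal L_i'+\eta I\le e^\delta(\mathcal L_i+\eta I)$.
The logarithm is operator monotone, so $\|A_i-A_i'\|\le\delta$. Theorem~\ref{thm:scat} applies with $\epsilon\le2\delta$, for every $\eta$.

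\mypar{Wavelet banks}
Take a smooth real $\psi$ that is supported in $[-1,1]$, equals $1$ near $0$, and satisfies $\sum_{j\in\Z}\psi(t-j)^2=1$. Let $\Psi(t)$ list the values $\psi(t-j)$ for finitely many consecutive $j$, with the two end filters continued outward from their centers by the constant $1$. Then $\Psi$ is tight, and at most two of its entries are nonzero near any point. The separable bank $\Psi(\lambda_1)\otimes\Psi(\lambda_2)$, the joint bank $\Psi(\log(e^{\lambda_1}+e^{\lambda_2}))$ and the speed-selective bank $\Psi(\lambda_2-\lambda_1)$ are thus tight and $\Gamma$-smooth, with $\Gamma$ depending only on $\psi$.

\section{Proofs}\label{app:proofs}

We write $\He Q=(Q+Q^*)/2$, and $e_i$ for the $i$-th coordinate vector.

\subsection{Proof of Lemma~\ref{lem:iso}}

For a tight stage, $U(S)^*U(S)=\sum_tU(t)^*U(t)\otimes P_t=I$. Hence (\ref{eq:cascade}) is a product of isometries. If the $A_i$ commute, evaluate it on a common eigenbasis and use (\ref{eq:fact}). \qed

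\subsection{Proof of Theorem~\ref{thm:fir}}

Put $m=6d$. Let $\Omega\subset\Lambda^\circ\subset\Lambda$ be the boxes in $\Z^d$ whose sides are the integer intervals
\[
\Omega_i=[0,mK_i),\qquad\Lambda_i^\circ=[-K_i,(m+1)K_i),\qquad\Lambda_i=[-2K_i,(m+1)K_i).
\]
Write $\ell_i=|\Lambda_i^\circ|=(m+2)K_i$ and $\kappa=|\Lambda|-|\Lambda^\circ|$. Then
\begin{equation}\label{eq:kappa}
\frac{\kappa}{|\Omega|}=\frac{(m+3)^d-(m+2)^d}{m^d}\le\frac dm\Big(1+\frac3m\Big)^{d-1}\le\frac{e^{1/2}}6<\frac13 .
\end{equation}
Let $\Pi$ be the projection of $\ell^2(\Z^d;\C^M)$ onto the coordinates in $\Lambda^\circ$.

\mypar{Gram matrices}
A matrix Laurent polynomial $\Xi(z)=\sum_x\xi_xz^x$ with $M$ columns has the Gram matrix $Q=(\xi_x^*\xi_{x'})_{x,x'\in\Z^d}$. We say that $Q$ is supported in a set if $Q_{x,x'}=0$ unless both indices lie in it. Every finitely supported $Q\ge0$ is the Gram matrix of a polynomial with $\operatorname{rank}Q$ rows. Two polynomials with the same Gram matrix differ by a constant partial isometry on the left. Define
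\[
(\tau_yQ)_{x,x'}=Q_{x-y,x'-y},\qquad\Sigma_iQ=\sum_{t\in\Z}\tau_{te_i}Q,\qquad\Sigma Q=\sum_{y\in\Z^d}\tau_yQ ,
\]
where the sums are taken entrywise.

We write $Q\mv iQ'$, and call this a \emph{move}, if $\Xi'(z)=C(z_i)\Xi(z)$ for polynomials $\Xi,\Xi'$ with Gram matrices $Q,Q'$ and a nonexpansive Laurent polynomial $C$ with exponents in $[-\ell_i,\ell_i]$. Constant partial isometries can be absorbed into $C$. So if this holds for one choice of $\Xi,\Xi'$, it holds for every choice, and moves can be composed.

\begin{myLem}\label{lem:moves}
(a) If $Q_1\mv iQ_1'$ and $Q_2\mv iQ_2'$, then $Q_1+Q_2\mv iQ_1'+Q_2'$.

(b) Let $Q_p\ge0$ be finitely many finitely supported matrices, and let $y_p\in\prod_i[-\ell_i,\ell_i]$ be integer vectors. Then $\sum_pQ_p$ can be carried to $\sum_p\tau_{y_p}Q_p$ by one move in each variable, in any order.

(c) Let $S\ge\frac23\Pi$ be finitely supported. Let $D$ be Hermitian and supported in $\Lambda^\circ$, with $\|D\|\le\frac23$ and $\Sigma_iD=0$. Then $S\mv iS+D$.
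\end{myLem}

\begin{proof}
For (a), stack the two polynomials and use a block-diagonal $C$. Multiplication by $z_i^t$ gives $Q\mv i\tau_{te_i}Q$ for $|t|\le\ell_i$, and (b) follows from this and (a).

For (c), the summand $S-\frac23\Pi\ge0$ can be left unchanged by (a). It remains to treat $Q=\frac23\Pi$ and $Q'=\frac23\Pi+D\ge0$. Choose $\Xi,\Xi'$ with these Gram matrices. Expand $\Xi(z)=\sum_{\bar x}X_{\bar x}(z_i)z^{\bar x}$, where $\bar x$ ranges over $\prod_{j\ne i}\Lambda_j^\circ$, and let $X(z_i)$ be the block row $(X_{\bar x})$. Define $X'$ from $\Xi'$ in the same way. For $|z_i|=1$,
\[
X_{\bar x}^*X_{\bar x'}=\sum_{r\in\Z}z_i^r\,(\Sigma_iQ)_{(\bar x,0),(\bar x',r)} .
\]
Since $\Sigma_iQ=\Sigma_iQ'$, we get $X^*X=X'^*X'=\frac23\ell_iI$. Hence $C=X'X^*/(\frac23\ell_i)$ is nonexpansive and satisfies $CX=X'$. Its exponents lie in $[-\ell_i,\ell_i]$.
\end{proof}

Let $F$ be the Gram matrix of $W$, and let $\Delta$ be that of the constant polynomial $I_M$. Tightness of $W$ says that $\Sigma F=I$. We will carry $|\Lambda|\Delta$ to $|\Lambda|F$ by moves.

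\mypar{Interior and boundary}
Put $F_\Lambda=\sum_{y\in\Lambda}\tau_yF$. Row $x$ of $\tau_yF$ vanishes unless $y\in x-[0,K]$, and this set lies in $\Lambda$ when $x\in\Lambda^\circ$. Thus $\Pi F_\Lambda=\Pi\,\Sigma F=\Pi$. As $F_\Lambda$ is Hermitian,
\begin{equation}\label{eq:split}
F_\Lambda=\Pi+\sum_{y\in\Lambda}E_y,\qquad E_y=(I-\Pi)(\tau_yF)(I-\Pi)\ge0 .
\end{equation}
The matrix $E=\sum_{y\in\Lambda}\tau_{-y}E_y\ge0$ is supported in $[0,K]$. Applying $\Sigma$ to (\ref{eq:split}) gives $\Sigma E=\kappa I$.

\mypar{Interpolation}
Write $E_{x,x'}=R_x^*R_{x'}$, with $R_x=0$ outside $[0,K]$, and define $(Rf)(y)=\sum_xR_{x-y}f(x)$. The operator $R$ commutes with translations. For multiplication by a bounded scalar function $\chi$, we have $R^*\chi R=\sum_y\chi(y)\tau_yE$. In particular $R^*R=\kappa I$. Let $\chi_i$ be multiplication by the indicator of $\{x:x_i\in\Omega_i\}$, and put
\[
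G_i=\frac1{|\Omega|}\He\big(R^*\chi_1\cdots\chi_i\,R\,\chi_{i+1}\cdots\chi_d\big),\qquad i=0,\dots,d .
\]
These matrices have four properties.
\begin{enumerate}
\item[(i)] $G_0=\frac\kappa{|\Omega|}\chi_1\cdots\chi_d\ge0$, and $G_d=\frac1{|\Omega|}\sum_{\omega\in\Omega}\sum_{y\in\Lambda}\tau_{\omega-y}E_y\ge0$.
\item[(ii)] $\|G_i\|\le\kappa/|\Omega|<\frac13$, by (\ref{eq:kappa}).
\item[(iii)] $G_i$ is supported in $\Lambda^\circ$. Indeed, a nonzero entry $(x,x')$ of the product requires some $y$ with $x-y,x'-y\in[0,K]$, with $y_j\in\Omega_j$ for $j\le i$, and with $x_j'\in\Omega_j$ for $j>i$. Then $x_j$ and $x_j'$ are within $K_j$ of $\Omega_j$ for every $j$.
\item[(iv)] $\Sigma_iG_i=\Sigma_iG_{i-1}$ for $i\ge1$. Indeed, the two products differ only in the position of $\chi_i$. All other factors commute with translations along $e_i$, so $\Sigma_i$ replaces $\chi_i$ by the scalar $|\Omega_i|$.
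\end{enumerate}
Set $S_i=\Pi+G_0-G_i$, so that $S_0=\Pi$. By (i)--(iii), $S_i\ge\frac23\Pi$. The difference $S_{i-1}-S_i=G_i-G_{i-1}$ satisfies the hypotheses of Lemma~\ref{lem:moves}(c). Therefore
\begin{equation}\label{eq:chain}
S_d\mv dS_{d-1}\mv{d-1}\cdots\mv1S_0=\Pi .
\end{equation}

\mypar{The three passes}
The matrix $\Pi+G_0$ is a nonnegative combination of translates of $\Delta$, with total weight $|\Lambda^\circ|+\kappa=|\Lambda|$. By Lemma~\ref{lem:moves}(b), moves in the order $1,\dots,d$ carry $|\Lambda|\Delta$ to
\[
\Pi+G_0=S_d+G_d .
\]
Next use the order $d,\dots,1$. By (\ref{eq:chain}), these moves carry $S_d$ to $\Pi$. By (i) and Lemma~\ref{lem:moves}(b), they also carry $G_d$ to $\sum_yE_y$, the piece $\tau_{\omega-y}E_y$ being translated by $y-\omega$. By Lemma~\ref{lem:moves}(a) and (\ref{eq:split}), the sum is carried to $F_\Lambda$. Finally, moves in the order $1,\dots,d$ carry $F_\Lambda=\sum_{y\in\Lambda}\tau_yF$ to $|\Lambda|F$. Every translation used has size at most $\ell_i$ in coordinate $i$.

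Merge the two adjacent moves in variable $d$, and the two adjacent moves in variable $1$. This gives $W=C_n\cdots C_1$ with $n=3d-2$ nonexpansive stages in the order (\ref{eq:order}). A stage in variable $i$ has exponents in $[-2\ell_i,2\ell_i]$, and $2\ell_i\le14dK_i$. All intermediate Gram matrices are supported in $\Lambda+[0,K]$. So the intermediate polynomials can be chosen with at most $r=M(m+4)^d\prod_iK_i$ rows.

\mypar{Completion}
The matrix Fej\'er--Riesz theorem \citep{rosenblum} states the following. A matrix Laurent polynomial with exponents in $[-q,q]$ that is positive semidefinite on the unit circle equals $D^*D$ there, for a square matrix polynomial $D$ of degree at most $q$. For a stage $C_k$ in variable $i$, apply this to $I-C_k^*C_k$ with $q=4\ell_i$, and multiply the factor by $z_i^{-2\ell_i}$ to get $D_k$. Then $\binom{C_k}{D_k}$ is tight and has exponents in $[-2\ell_i,2\ell_i]$. Pass its new channels unchanged through all later stages. Each stage adds at most $r$ channels, so there are never more than $J+3dr$. The product of the completed stages is an isometry whose top block is the isometry $W$. Its remaining blocks must vanish, which is (\ref{eq:fact}). \qed

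\subsection{Proof of Theorem~\ref{thm:smooth}}

Put $s=8d\Gamma$ and $\phi_t(x)=\sqrt s\,e^{-s|x-t|}$. In $L^2(\R)$ we have $\|\phi_t\|=1$ and $\|\phi_t'\|=s$. The Fourier transform of $\phi_0$ has no zeros, so the $\phi_t$ span a dense subspace. Define the isometry
\[
\beta(\lambda):\C^M\to L^2(\R^d;\C^M),\qquad\beta(\lambda)v=\phi_{\lambda_1}\otimes\dots\otimes\phi_{\lambda_d}\otimes v ,
\]
and use the same symbol with $J$ in place of $M$. Let $B_i(t)$ denote the isometry that inserts $\phi_t$ as the $i$-th tensor factor, whichever other factors are present. Put $k(\lambda,\lambda')=\prod_i\langle\phi_{\lambda_i},\phi_{\lambda_i'}\rangle$.

\begin{myLem}\label{lem:mult}
For each $S\subseteq\{1,\dots,d\}$ there is an operator $Y_S:L^2(\R^d;\C^M)\to L^2(\R^d;\C^J)$ such that
\begin{equation}\label{eq:kernel}
\beta(\lambda)^*Y_S\,\beta(\lambda')=k(\lambda,\lambda')\,W(\lambda^S),
\end{equation}
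where $\lambda^S_i=\lambda_i'$ for $i\in S$ and $\lambda^S_i=\lambda_i$ otherwise. Moreover, $\|Y_{S'}^*Y_S-I\|\le\frac13$ for all $S,S'$.
\end{myLem}

\begin{proof}
On $L^2(\R)$ let $R_0=I$, $R_1=2\partial(s^2-\partial^2)^{-1}$ and $R_2=-(s^2-\partial^2)^{-1}$. These operators preserve real functions, and their Fourier multipliers show that $\|R_a\|\le s^{-a}$. Let $f\in C^2(\R)$ with $f,f',f''$ bounded. Since $(s^2-\partial^2)\phi_t$ is a multiple of the point mass at $t$,
\[
(s^2-\partial^2)\big[(f(t)-f)\phi_t\big]=2f'\phi_t'+f''\phi_t=2(f'\phi_t)'-f''\phi_t .
\]
Thus $f(t)\phi_t=\sum_{a=0}^2R_a(f^{(a)}\phi_t)$. Integrating against $\phi_{t'}$ gives
\begin{equation}\label{eq:onedim}
f(t)\langle\phi_t,\phi_{t'}\rangle=\sum_{a=0}^2\int f^{(a)}\,\phi_t\,(R_a^*\phi_{t'})\,dx .
\end{equation}
Let $R_a^{(i)}$ be $R_a$ acting in coordinate $i$, and let $[g]$ denote multiplication by $g$. Define
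\[
Y_S=\sum_{\alpha\in\{0,1,2\}^d}\Big(\prod_{i\in S}R_{\alpha_i}^{(i)}\Big)\,[\partial^\alpha W]\,\Big(\prod_{i\notin S}R_{\alpha_i}^{(i)}\Big)^* .
\]
Apply (\ref{eq:onedim}) in one coordinate at a time, with $(t,t')=(\lambda_i',\lambda_i)$ for $i\in S$ and $(t,t')=(\lambda_i,\lambda_i')$ otherwise. Fubini's theorem applies because the derivatives of $W$ are bounded and the weights in (\ref{eq:onedim}) are integrable. The result is (\ref{eq:kernel}).

The term $\alpha=0$ is the isometry $[W]$. With $\gamma=\Gamma/s=1/(8d)$, the other terms have total norm at most $\rho=(1+\gamma+\gamma^2)^d-1$. Hence
\[
\|Y_{S'}^*Y_S-I\|\le(1+\rho)^2-1\le e^{2d\gamma(1+\gamma)}-1\le e^{17/64}-1<\tfrac13 .\qedhere
\]
\end{proof}

Let $Y=Y_{\{1,\dots,d\}}$. By (\ref{eq:kernel}) and density, $Y\beta(\lambda)=\beta(\lambda)W(\lambda)$. Consequently
\begin{equation}\label{eq:kernel2}
\beta(\lambda)^*Y^*Y_S\,\beta(\lambda')=k(\lambda,\lambda')\,W(\lambda)^*W(\lambda^S).
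\end{equation}
Put $Q_i=\He(Y^*Y_{\{i+1,\dots,d\}})$ for $0\le i\le d$, and $D_i=Q_{i-1}-Q_i$ for $i\ge1$. Then $Q_0=Y^*Y$, $Q_i\ge\frac23I$ and $\|D_i\|\le\frac23$. Taking $S=\emptyset$ in (\ref{eq:kernel2}), tightness and density give $Q_d=I$. Equation (\ref{eq:kernel2}) also shows that $\beta(\lambda)^*D_i\beta(\lambda')=0$ whenever $\lambda_i=\lambda_i'$. By density in the other coordinates,
\[
B_i(t)^*D_iB_i(t)=0\qquad\text{for all }t .
\]
So $V_i=(I+\frac32D_i)^{1/2}$ has norm at most $\sqrt2$, and $V_iB_i(t)$ is an isometry for every $t$.

\mypar{The three passes}
With $Z_i=Q_i-\frac23I\ge0$, the constant operators
\[
P_i=\begin{pmatrix}\sqrt{2/3}\,I\\Z_i^{1/2}\end{pmatrix}Q_i^{-1/2},\qquad
\widetilde P_i=\begin{pmatrix}\sqrt{2/3}\,V_i\\Z_i^{1/2}\end{pmatrix}Q_{i-1}^{-1/2}
\]
are isometries. Define the nonexpansive stage
\[
C_i(t)=\widetilde P_i^*\begin{pmatrix}V_iB_i(t)B_i(t)^*&0\\0&I\end{pmatrix}P_i .
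\]
Since $B_i(\lambda_i)B_i(\lambda_i)^*\beta(\lambda)=\beta(\lambda)$, we have $C_i(\lambda_i)Q_i^{1/2}\beta(\lambda)=Q_{i-1}^{1/2}\beta(\lambda)$.

The first pass applies $B_1(\lambda_1),\dots,B_d(\lambda_d)$ and produces $\beta(\lambda)=Q_d^{1/2}\beta(\lambda)$. The second applies $C_d(\lambda_d),\dots,C_1(\lambda_1)$ and then the constant isometry $YQ_0^{-1/2}$. It produces $Y\beta(\lambda)=\beta(\lambda)W(\lambda)$. The third applies $B_1(\lambda_1)^*,\dots,B_d(\lambda_d)^*$ and produces $W(\lambda)$.

The only elementary factors that need not be isometries are $O=\widetilde P_i^*$ and $O=B_i(t)^*$. For these, $O^*O$ is a projection. Replace each by the isometry $\binom{O}{I-O^*O}$, and pass the new channels unchanged through all later factors. As in the previous proof, the auxiliary outputs of the product vanish. Merging adjacent factors in the same variable gives $3d-2$ tight stages in the order (\ref{eq:order}).

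\mypar{The Lipschitz bound}
Let $\epsilon_i=\|A_i-A_i'\|$. In the inserted coordinate, the unitary Fourier transform of $B_i(A_i)v$ is $\widehat{\phi_0}(\xi)e^{-\ii\xi A_i}v$. Since $\|e^{-\ii\xi A_i}-e^{-\ii\xi A_i'}\|\le|\xi|\epsilon_i$, Plancherel's theorem gives
\[
\|B_i(A_i)-B_i(A_i')\|\le\|\phi_0'\|\,\epsilon_i=s\epsilon_i .
\]
The map $U\mapsto U(A_i)$ respects products and adjoints. Exactly four elementary factors depend on variable $i$. They are $B_i$, $V_iB_i$, and two copies of $\binom{B_i^*}{I-B_iB_i^*}$. They change by at most $s\epsilon_i$, $\sqrt2s\epsilon_i$, $\sqrt5s\epsilon_i$ and $\sqrt5s\epsilon_i$. For $1\times1$ shifts, these bounds show that the stages are continuous. All factors are isometries, so a telescoping sum gives
\[
\|\cW(A)-\cW(A')\|\le(1+\sqrt2+2\sqrt5)\,s\sum_i\epsilon_i\le56\,d\,\Gamma\sum_i\epsilon_i .
\]
This is (\ref{eq:lip}). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

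\begin{myLem}\label{lem:rigid}
Let $0<b<2\pi$ and $\Theta\in\C^{2\times2}$. If $h(\sigma)^*\Theta h(\sigma+b)$ is constant in $\sigma$, then $\Theta=0$.
\end{myLem}

\begin{proof}
Put $\zeta=e^{\ii b}\ne1$, and expand $8\,h(\sigma)^*\Theta h(\sigma+b)$ in powers of $u$. The coefficients of $u^3$ and $u^{-3}$ are $\zeta^3\Theta_{12}$ and $\Theta_{21}$, so these entries vanish. The coefficient of $u$ is then $2\zeta(1-\zeta)\Theta_{11}$, so $\Theta_{11}=0$. The coefficient of $u^2$ is then $\zeta^3\Theta_{22}$, so $\Theta_{22}=0$.
\end{proof}

\begin{myLem}\label{lem:twice}
Suppose that variable $i$ occurs exactly twice in a factorization of $W_\star$ into nonexpansive stages. Then either all other variables occur before its first occurrence, or all other variables occur after its second.
\end{myLem}

\begin{proof}
Suppose instead that $j\ne i$ does not occur before the first occurrence, and that $k\ne i$ does not occur after the second. We allow $j=k$. Write $W_\star=PC\xi$. Here the vector $\xi$ is the product of the stages up to and including the first occurrence, $P$ is the product from the second occurrence onward, and $C$ is the product in between. Then $\xi$ does not depend on $\lambda_j$, $C$ does not depend on $\lambda_i$, and $P$ does not depend on $\lambda_k$.

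All factors are contractions, and $\langle P^*W_\star,C\xi\rangle=\|W_\star\|^2=1$. This forces $C\xi=P^*W_\star$ and $\|C\xi\|=\|\xi\|=1$, and hence $C^*C\xi=\xi$. Let $\lambda'=\lambda+be_i$ with $0<b<2\pi$. Since $C(\lambda')=C(\lambda)$,
\begin{equation}\label{eq:overlap}
\xi(\lambda)^*\xi(\lambda')=W_\star(\lambda)^*\,\Theta(\lambda)\,W_\star(\lambda'),\qquad\Theta(\lambda)=P(\lambda)P(\lambda')^*\in\C^{2\times2}.
\end{equation}
Put $\varphi_b(\sigma)=\xi(\sigma e_k)^*\xi(\sigma e_k+be_i)$. Evaluating (\ref{eq:overlap}) at $\lambda=re_j+(\sigma-r)e_k$ gives
\[
\varphi_b(\sigma-r)=h(\sigma)^*\,\Theta(re_j)\,h(\sigma+b)\qquad\text{for all }\sigma,r\in\R .
\]
Thus $\varphi_b$ is $2\pi$-periodic, and all its translates lie in the finite-dimensional space of functions $\sigma\mapsto h(\sigma)^*\Theta h(\sigma+b)$. Their average over a period lies in that space too. This average is the constant function equal to the mean of $\varphi_b$. By Lemma~\ref{lem:rigid}, the mean is zero. But $\xi$ is a continuous unit vector, so $\varphi_b\to1$ uniformly on $[0,2\pi]$ as $b\to0$. This is a contradiction.
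\end{proof}

Every variable occurs, because $W_\star$ depends on it. Suppose that variable $i$ occurs only once. Choose $j\ne i$ and set all other variables to zero. On each side of the occurrence of $i$, merge the stages into one stage in $j$, using the identity if there are none. This factors the two-variable bank $W_\star$ in the order $j,i,j$, which contradicts Lemma~\ref{lem:twice} applied to $j$. So every variable occurs at least twice.

By Lemma~\ref{lem:twice}, a variable that occurs exactly twice is either the last to make its first appearance or the first to make its last appearance. There are at most two such variables. Therefore $n\ge2\cdot2+3(d-2)=3d-2$. \qed

\mypar{A real example}
For $d=2$, three nonexpansive stages also fail for the joint Cartesian bank built from the Itersine wavelets listed by \citet{pan}. On $(0,\frac12)$ their only nonzero responses form the vector $g=(\sin\theta,\cos\theta)^\top$, where $\theta(\sigma)=\frac\pi2\cos^2\pi\sigma$. By symmetry we may take the order $1,2,1$. Then $\xi$ and $P$ do not depend on $\lambda_2$. For small $b>0$, the derivation of (\ref{eq:overlap}) at $\lambda_1=0$ makes some $g(\sigma)^*\Theta g(\sigma+b)$ a nonzero constant on $(0,\frac12-b)$. This function is a linear combination of the four entire functions $e^{\pm\ii\theta(\sigma)\pm\ii\theta(\sigma+b)}$. Borel's theorem \citep{borel} states that exponentials of entire functions with pairwise nonconstant differences are linearly independent. Applied to these four exponents and $0$, it gives a contradiction.

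\subsection{Proof of Proposition~\ref{prop:three}}

Suppose that $\cF=C_3(A_1)C_2(A_2)C_1(A_1)$ is always a contraction. Fix $0<b<2\pi$, and define the $\C^2$-valued functions
\[
p(\mu)=h(\mu),\quad q(\mu)=h(\mu+b),\quad f(\mu)=C_3(0)C_2(\mu)C_1(b),\quad g(\mu)=C_3(b)C_2(\mu)C_1(0).
\]
Take $A_1=\operatorname{diag}(0,b)$. Let $A_2$ have eigenvalue $\mu$ on $(\cos\vartheta,\sin\vartheta)^\top$ and eigenvalue $\nu$ on its orthogonal complement. As a $2\times2$ matrix with entries in $\C^2$,
\[
\cF=\begin{pmatrix}p(\mu)&\vartheta\,(f(\mu)-f(\nu))\\\vartheta\,(g(\mu)-g(\nu))&q(\nu)\end{pmatrix}+O(\vartheta^2).
\]
We have $\cF^*\cF\le I$ for all $\vartheta$, with equality at $\vartheta=0$. So the derivative of $\cF^*\cF$ vanishes there. Its $(1,2)$ entry gives
\begin{equation}\label{eq:first}
p(\mu)^*\big(f(\mu)-f(\nu)\big)+\big(g(\mu)-g(\nu)\big)^*q(\nu)=0\qquad\text{for all }\mu,\nu .
\end{equation}
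Write $\tilde p=p-p(0)$, and similarly for $q,f,g$. Add (\ref{eq:first}) at $(\mu,\nu)$ and $(0,0)$, and subtract it at $(\mu,0)$ and $(0,\nu)$. This yields $\tilde p(\mu)^*\tilde f(\nu)=\tilde g(\mu)^*\tilde q(\nu)$.

The constant $1$ and the two entries of $h$ are linearly independent, so the values of $\tilde p$ span $\C^2$, and so do those of $\tilde q$. The first fact gives $\tilde f=\Theta\tilde q$ for a constant matrix $\Theta$. The second then gives $\tilde g^*=\tilde p^*\Theta$. Substituting into (\ref{eq:first}), we get $p(\mu)^*\Theta q(\mu)=p(\nu)^*\Theta q(\nu)$. By Lemma~\ref{lem:rigid}, $\Theta=0$, so $f$ is constant. As $b\to0$, $f$ tends pointwise to $h$, which is not constant. This is a contradiction. The other order follows because $W_\star$ is symmetric in its variables. \qed

\subsection{Proof of Theorem~\ref{thm:scat}}

Let $\mathcal U_A$ map a list of signals to the list of their children. The cascade is an isometry by Lemma~\ref{lem:iso}. Taking pointwise norms preserves energy and is nonexpansive. Hence $\mathcal U_A$ has both properties, which proves the claim about energy. By (\ref{eq:lip}), $\|\mathcal U_AZ-\mathcal U_{A'}Z\|\le112\,\Gamma\epsilon\|Z\|$ for every list $Z$. Therefore $a_\ell=\|\mathcal U_A^\ell X-\mathcal U_{A'}^\ell X'\|$ satisfies $a_{\ell+1}\le a_\ell+112\,\Gamma\epsilon\|X\|$, and so
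\[
a_\ell\le\|X-X'\|+112\,\ell\,\Gamma\epsilon\|X\| .
\]
This is the usual layer-by-layer argument \citep{mallat,gama}. Spatial averaging has operator norm $1/\sqrt N$. The triangle inequality in $\ell^2$ over the layers $0,\dots,L-1$ completes the proof. \qed

\end{document}
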